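# A Sharp Threshold for Detecting Differences in Stochastic Network Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far apart must two random graph models be before one pair of networks reveals the difference? Auerbach (2022) studies a randomization test based on the $\infty\to1$ norm. His consistency theorem requires the distance between the models, divided by a measure of noise $\sigma$, to diverge. This paper shows that the ratio need only stay above one, and that no test achieves a smaller constant. The result allows unknown and arbitrary degree heterogeneity and differences of any rank. It requires only that the noise per agent diverges, at any rate, and that the effect on each link vanishes. Without these two requirements, the constant $2\sqrt2$ suffices for undirected networks and the optimal constant for directed or bipartite networks is $2$. The key step is a phase transition for the semidefinite test statistic under an arbitrary variance profile.

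## 1 Introduction

This paper finds the detection boundary for the two-sample network testing problem in the $\infty\to1$ norm. Let $T_{\infty\to1}(F_1,F_2)$ be the distance in this norm between two random graph models on $N$ agents. For unweighted networks, let $d_i$ be the expected number of links of agent $i$ that appear in exactly one of the two networks, and let $\sigma=\sum_i\sqrt{d_i}$. Theorem 2 of Auerbach (2022) states that a semidefinite randomization test is consistent if $T_{\infty\to1}(F_1,F_2)/\sigma\to\infty$ and $\sigma/\sqrt{\ln N}\to\infty$.

How much of this hypothesis is needed? I show that, when $\sigma/N\to\infty$ and the effects on individual links vanish, the same test is consistent as soon as
$$\liminf\ T_{\infty\to1}(F_1,F_2)/\sigma>1 .$$
No test, whatever its computational cost, can replace $1$ by a smaller number. I also give finite-sample guarantees for networks with bounded expected degrees. The earlier hypothesis cannot hold for such networks, because the ratio is at most $\max_i\sqrt{d_i}$.

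Section 2 gives the framework and related work. Section 3 gives the randomization procedure. Section 4 contains the results, and Section 5 applies them to two examples. Proofs are in the appendix.

The constant $1$ cannot be reached by bounding the noise and applying the triangle inequality. The reference distribution of the statistic is located at $2\sigma$, so the test detects differences half as large as the noise. Intuitively, noise alone nearly determines the solution of the dual semidefinite program. That solution can accommodate a signal of size $\sqrt{d_i}$ at agent $i$, and any larger signal raises the value of the program.

## 2 Framework

### 2.1 Model

The model is that of Auerbach (2022). The researcher observes two symmetric $N\times N$ adjacency matrices $D_1,D_2$ with zero diagonals. The real variables $\{D_{ij,t}\}_{i<j,\,t\in\{1,2\}}$ are mutually independent, with unknown distribution functions $F_{ij,t}$ collected in matrices $F_t$.

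The networks are *unweighted* if their entries lie in $\{0,1\}$. They are *bipartite* if the agents fall into two fixed groups and neither network has links within a group. A directed network is treated as bipartite by listing each agent once as a sender and once as a receiver.

### 2.2 Testing problem

The null hypothesis is $H_0:F_1=F_2$. The common model is not specified.

The closest earlier work, besides Auerbach (2022), is Montanari and Sen (2016). They find the value of the semidefinite program for Erdős–Rényi graphs of large degree. They also prove a phase transition for a rank-one signal with entries of equal magnitude in homogeneous noise. Theorem 1 below extends their phase transition to arbitrary variance profiles and to signals of any rank. Guédon and Vershynin (2016) bound such programs up to constants using Grothendieck's inequality. For bipartite noise, Gittens and Tropp (2009) bound the expected $\infty\to1$ norm by $4\sigma$ in the present normalization. Lemma 1 gives the optimal bound $2\sigma$, even for the larger semidefinite value.

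For the two-sample problem, Ghoshdastidar et al. (2020) obtain separation rates in the Frobenius and spectral norms in terms of the largest link probability. Dan (2026) treats entrywise norms with repeated networks, and Jin et al. (2024) treat mixed-membership models. These results concern rates rather than exact constants. Sharp spectral thresholds are known for low-rank signals in some inhomogeneous models (Stephan and Massoulié 2020; Mergny et al. 2024; De and Kunisky 2025). No rank restriction or knowledge of the variances is used here.

## 3 Randomization procedure

A randomization exchanges $D_{ij,1}$ and $D_{ij,2}$ with probability $1/2$, independently across pairs $i<j$. Draw $R+1$ independent randomizations, labeled $1,\dots,R$ and $*$. Give the data the label $0$. Let $Z^r$ be a statistic computed from $(D_1^r,D_2^r)$ and the baseline draw $(D_1^*,D_2^*)$. The test rejects if
$$\frac{1+\sum_{r=1}^R\mathbf 1\{Z^r\ge Z^0\}}{R+1}\le\alpha .$$

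Under $H_0$, applying one further randomization to the data does not change their law. The draws $0,1,\dots,R,*$ are therefore exchangeable, and so are $Z^0,\dots,Z^R$. It follows that the size is at most $\alpha$. The baseline draw is the only addition to Auerbach's procedure, and it matters only for weighted networks.

## 4 The test based on the $\infty\to1$ norm

### 4.1 Specification

For a symmetric matrix $B$, let
$$T(B)=\max_{\varphi,\psi\in[-1,1]^N}\sum_{i,j}B_{ij}\varphi_i\psi_j,\qquad S(B)=\max_{|\varphi_i|,|\psi_j|\le1}\sum_{i,j}B_{ij}\langle\varphi_i,\psi_j\rangle .$$
The second maximum is over vectors in a Euclidean space of any dimension. Thus $T$ is the $\infty\to1$ norm and $S\ge T$ is its semidefinite relaxation.

Let $\Delta^r(s)=\mathbf 1\{D_1^r\le s\}-\mathbf 1\{D_2^r\le s\}$ entrywise, and write $\Delta=\Delta^0$. Let $m(s)$ count the pairs $i<j$ with $\Delta_{ij}(s)\neq0$. Randomization does not change $m(s)$. The statistic is
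$$Z^r=\max_{s:\,m(s)>0}\frac{S(\Delta^r(s))-S(\Delta^*(s))}{\sqrt{m(s)}},$$
with $Z^r=0$ if $D_1=D_2$.

For unweighted networks, $Z^r$ is an increasing affine function of $S(D_1^r-D_2^r)$, the same for every $r$. The test is then exactly Auerbach's test based on $S_{\infty\to1}$. For weighted networks, the standardization keeps noise at one value of $s$ from hiding a difference at another.

### 4.2 Consistency

#### 4.2.1 Assumptions and constructions

**Assumption:** $\alpha R\ge2$. $\square$

**Constructions:**
$$\begin{aligned}
M(s)&=F_1(s)-F_2(s),&\nu_{ij}(s)&=F_{ij,1}(s)+F_{ij,2}(s)-2F_{ij,1}(s)F_{ij,2}(s),\\
d_i(s)&=\textstyle\sum_j\nu_{ij}(s),&\sigma(s)&=\textstyle\sum_i\sqrt{d_i(s)},\\
n(s)&=\textstyle\sum_i\min\{1,d_i(s)\},&\mu(s)&=\textstyle\sum_i\big(\sum_jM_{ij}(s)^2\big)^{1/2},
\end{aligned}$$
$$\mathcal E(s)=\max_{|\varphi_i|,|\psi_j|\le1}\Big\{\sum_{i,j}M_{ij}(s)\langle\varphi_i,\psi_j\rangle-\frac12\sum_i\sqrt{d_i(s)}\,\big(|\varphi_i|^2+|\psi_i|^2\big)\Big\}.\qquad\square$$

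In words, $M_{ij}(s)$ and $\nu_{ij}(s)$ are the first two moments of $\Delta_{ij}(s)$. Auerbach's parameters are $T_{\infty\to1}(F_1,F_2)=\sup_sT(M(s))$ and $\sigma=\sup_s\sigma(s)$. The terms $n(s)$ and $\mu(s)$ are remainders. Since $|M_{ij}|\le\nu_{ij}$,
$$n(s)\le N,\qquad \mu(s)\le\max_{i,j}|M_{ij}(s)|^{1/2}\,\sigma(s).\tag{1}$$

I call $\mathcal E(s)$ the *excess signal*. It is at most $S(M(s))$. For every subcommunity $I$,
$$\mathcal E(s)\ \ge\ S(M_{I\times I}(s))-\sum_{i\in I}\sqrt{d_i(s)}.\tag{2}$$
In particular, $\mathcal E(s)\ge T(M(s))-\sigma(s)$.

Finally, let $J\ge1$ be a nonrandom bound on the number of distinct nonzero matrices $\Delta(s)$. One may take $J=1$ for unweighted networks and $J=N^2$ in general.

#### 4.2.2 Consistency

The first result locates the reference distribution and determines exactly when the observed statistic separates from it on the scale of $\sigma(s)$.

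**Theorem 1:** Consider any sequence of models and values of $s$ with $\sigma(s)/N\to\infty$.

(a) $E\,S(\Delta^1(s))/\sigma(s)\to2$.

(b) If also $\mu(s)/\sigma(s)\to0$, then $\liminf E\,S(\Delta(s))/\sigma(s)\ge2$, and
$$E\,S(\Delta(s))/\sigma(s)\to2\quad\text{if and only if}\quad\mathcal E(s)/\sigma(s)\to0.\qquad\square$$

The main result is the following bound on power. It holds for every $N$ and every pair of models.

**Theorem 2:** For each $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $\varepsilon$, with the following property. If some $s$ satisfies
$$\mathcal E(s)\ge\varepsilon\,\sigma(s)+C\,\big(n(s)+\mu(s)\big),$$
then the power of the test is at least
$$1-\frac{8J}{\alpha}\exp\big(-c\,S(M(s))^{2/3}\big).\qquad\square\tag{3}$$

**Corollary 1:** Suppose $-\ln\alpha=O(\ln N)$, $\sigma/N\to\infty$, and $\sup_{i,j,s}|M_{ij}(s)|\to0$. If $\liminf T_{\infty\to1}(F_1,F_2)/\sigma>1$, then the power tends to one. $\square$

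To obtain the corollary, fix a small $\varepsilon$ and choose $s$ with $T(M(s))\ge(1+2\varepsilon)\sigma$. By (1) and (2), the hypothesis of Theorem 2 eventually holds. The bound (3) tends to one because $S(M(s))\ge N$ eventually.

The condition on $M_{ij}(s)$ holds whenever link probabilities vanish uniformly, and also for local alternatives in dense networks. The next result drops this condition. Parts (b) and (c) also drop every condition on degrees.

**Theorem 3:** For each $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $\varepsilon$, such that the power is at least (3) if some $s$ satisfies one of the following.

(a) $S(M(s))\ge(2+\varepsilon)\sigma(s)+Cn(s)$.

(b) $S(M(s))\ge(2+\varepsilon)\sigma(s)$, and the networks are bipartite or directed.

(c) $S(M(s))\ge(2\sqrt2+\varepsilon)\sigma(s)$. $\square$

For unweighted networks and fixed $\alpha$, the bound (3) tends to one whenever $S(M(s))\to\infty$, so no logarithmic rate condition is needed. For weighted networks or polynomially small $\alpha$, it suffices that $S(M(s))/(\ln N)^{3/2}\to\infty$.

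This last condition does not follow from Auerbach's two rate conditions, but those conditions do not suffice for polynomially small $\alpha$. Let $D_1$ be a fixed clique on $k\sim(\ln N)^{2/5}$ agents and let $D_2$ be empty. Take $\alpha=1/N$ and $R=N^2$. Both rate conditions hold. Yet a randomization reproduces the data with probability $2^{-k(k-1)/2}=N^{-o(1)}$, so the power tends to zero.

### 4.3 Optimality of the constants

**Theorem 4:** Consider any sequence of tests of $H_0$ with size at most $\alpha$, which may depend on $N$.

(a) Fix $\lambda\in(0,1)$ and $q\ge1$. Divide the agents into $q$ groups of sizes $N_b$, and choose $p_b\le1/2$ with $N_bp_b\to\infty$. There are unweighted alternatives, with link probabilities $(1+o(1))p_b$ within group $b$, such that
$$\sigma/N\to\infty,\qquad\sup_{i,j,s}|M_{ij}(s)|\to0,\qquad T_{\infty\to1}(F_1,F_2)/\sigma\to\lambda,$$
and the power is at most $\sqrt\alpha\,(1-\lambda^2)^{-q/4}$.

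(b) There are unweighted bipartite alternatives with $\sigma\ge N/3$, $T_{\infty\to1}(F_1,F_2)/\sigma\to2$, and power at most $\alpha+o(1)$. There are others with $\sigma/N\to\infty$, $\liminf S(M(0))/\sigma\ge2$, and power at most $\alpha+o(1)$. $\square$

Part (a) shows that the constant in Corollary 1 is exact at every diverging degree. If $\alpha\to0$ at most polynomially, the best worst-case power over that class tends to one above the boundary and to zero below it. Part (b) shows that the constant $2$ in Theorem 3(a) and (b) cannot be lowered. It also shows that $\mu(s)$ cannot be removed from Theorem 2.

Two questions remain open. For completely unrestricted undirected networks, I only place the optimal constant between $2$ and $2\sqrt2$. Also, the proofs of Theorems 2 and 3(a) do not give explicit values of $c$ and $C$.

## 5 Two examples

Both examples use unweighted networks, a fixed $\alpha$, and link probabilities
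$$(1\pm\theta x_ix_j)\,\frac{k_ik_j}{\sum_lk_l},$$
with the plus sign for $D_1$ and the minus sign for $D_2$. Here $\theta\in[0,1]$, $k_i\ge1$, and $\max_ik_i^2=o(\sum_lk_l)$. Then $d_i(0)\sim2k_i$ uniformly in $i$.

In the first example $x_i\in\{-1,1\}$, so the treatment changes homophily in an unobserved characteristic. Direct calculation gives
$$\frac{T_{\infty\to1}(F_1,F_2)}{\sigma}\sim\frac{\sqrt2\,\theta\sum_ik_i}{\sum_i\sqrt{k_i}}.$$
If the average of $\sqrt{k_i}$ diverges, the test is consistent when the limit inferior of this ratio exceeds $1$. For other degree sequences, including bounded ones, $2\sqrt2$ suffices.

In the second example $k_i=k\to\infty$, and the treatment reaches a fixed fraction $\rho$ of the agents. These agents have $x_i=\pm1$ and the others have $x_i=0$. Suppose $\theta\sqrt{2k}\to\lambda$, so that $T_{\infty\to1}(F_1,F_2)/\sigma\to\rho^2\lambda$. By (2) and Theorem 2, the test is consistent if $\rho\lambda>1$. The ratio therefore need only exceed $\rho$. If $\rho\lambda\le1$, the spectral norm of $M(0)$ is at most $(1+o(1))\sqrt{2k}$. Then $\mathcal E(0)=o(\sigma)$, and the observed and randomized statistics have the same mean to first order.

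## 6 Conclusion

When the noise per agent diverges and individual effects vanish, $\sigma$ is the exact minimax detection boundary in the $\infty\to1$ norm. For unweighted networks, Auerbach's test attains this boundary without modification and without knowledge of the degrees. A standardized version attains it for weighted networks.

## Appendix A: Proofs

The value of $s$ is fixed and omitted unless stated otherwise. In particular, $\sigma$ now means $\sigma(s)$.

### A.1 Theorem 1

Call a symmetric matrix with zero diagonal *hollow*. A *noise matrix* is a random hollow matrix $X$ whose entries above the diagonal are independent, with mean zero and finite variances $v_{ij}$. Write $z_i=(\sum_jv_{ij})^{1/2}$ and $\sigma_X=\sum_iz_i$. Given a nonrandom hollow matrix $M$ with rows $M_i$, write $\mu=\sum_i|M_i|$, and let $\mathcal E_X$ be the excess signal with $z_i$ in place of $\sqrt{d_i}$.

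A *field* $f$ is a random matrix with $N$ rows $f_i$. Write $\|f_i\|=(E|f_i|^2)^{1/2}$ and $(f,g)=\sum_iE\langle f_i,g_i\rangle$. The function $S$ is a norm, and $S(B)\le\sum_{i,j}|B_{ij}|$. Square-integrable random vectors form a Hilbert space, so for nonrandom $B$,
$$|(f,Bg)|\le S(B)\,\max_i\|f_i\|\,\max_j\|g_j\|.\tag{4}$$

Let $Q(B)$ be the program $S(B)$ restricted to $\psi=\varphi$. Throughout, $W$ and $H$ denote diagonal matrices. For hollow $B$, semidefinite duality gives
$$\begin{gathered}Q(B)=\min\{\operatorname{tr}W:W\succeq B\},\qquad S(B)=\min\{\operatorname{tr}W:W\succeq\pm B\},\\ \mathcal E_X=\min\{\operatorname{tr}H:H\succeq0,\ \operatorname{diag}(z)+H\succeq\pm M\}.\end{gathered}\tag{5}$$
For the last two identities, dualize the $2N$-dimensional program and average its two blocks of multipliers. Then use that $\begin{pmatrix}W&-B\\-B&W\end{pmatrix}\succeq0$ if and only if $W\succeq\pm B$. Every feasible $W$ is nonnegative. Minimizers are selected measurably, for instance by least Euclidean norm.

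For a positive diagonal matrix $\Omega$, define the potential
$$\Psi(B,\Omega)=\min_{W\succ B}\big\{\operatorname{tr}W+\operatorname{tr}\Omega(W-B)^{-1}\big\}\ \ge\ Q(B).$$
The objective is strictly convex and diverges at the boundary and at infinity, so it has a unique minimizer. With $G=(W-B)^{-1}$ at the minimizer, the first-order conditions are
$$(G\Omega G)_{ii}=1\quad\text{for all }i.\tag{6}$$
Inverse-trace barriers are due to Batson et al. (2012). See Srivastava and Vershynin (2013) for random updates, Allen-Zhu et al. (2015) for a variational form, and Wang et al. (2026) and Kathuria (2026) for related potentials. Here the barrier is optimized separately for each agent, and $\Omega$ records the variance not yet revealed.

**Lemma 1:** Every noise matrix satisfies $E\,Q(X)\le2\sigma_X$ and $E\,S(X)\le2\sqrt2\,\sigma_X$. If $X$ is bipartite, then $E\,S(X)\le2\sigma_X$. $\square$

**Proof of Lemma 1:** Fix $\kappa>0$. Let $X^{(k)}$ be the leading $k\times k$ block of $X$. Let $\Omega_k$ have diagonal entries $\kappa+\sum_{l>k}v_{jl}$ for $j\le k$. Put $\Psi_k=\Psi(X^{(k)},\Omega_k)$ and $\Psi_0=0$.

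Condition on $X^{(k-1)}$, and let $W,G$ correspond to the minimizer for $\Psi_{k-1}$. The new column $x=(X_{jk})_{j<k}$ has conditional second moment $\Theta=\operatorname{diag}(v_{jk})_{j<k}$. Also $\Omega_k=\operatorname{diag}(\Omega_{k-1}-\Theta,\ \omega)$, where $\omega=\kappa+\sum_{l>k}v_{kl}$.

For $t>0$, set $W'=\operatorname{diag}(W,\ t+x^TGx)$. The Schur complement of the leading block of $W'-X^{(k)}$ is $t$. Hence $W'\succ X^{(k)}$ and
$$(W'-X^{(k)})^{-1}=\begin{pmatrix}G+Gxx^TG/t&Gx/t\\x^TG/t&1/t\end{pmatrix}.$$
Therefore
$$\Psi_k\le\Psi_{k-1}+\big(x^TGx-\operatorname{tr}\Theta G\big)+t+\frac{x^TG(\Omega_{k-1}-\Theta)Gx+\omega}{t}.$$
The term in parentheses has conditional mean zero. By (6) and $\Theta\succeq0$, the last numerator has conditional mean at most $\operatorname{tr}\Theta+\omega=z_k^2+\kappa$. Taking $t=(z_k^2+\kappa)^{1/2}$ gives $E\Psi_k\le E\Psi_{k-1}+2(z_k^2+\kappa)^{1/2}$. Sum over $k$ and let $\kappa\to0$ to obtain the first bound.

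If $X$ is bipartite, changing signs on one group maps $X$ to $-X$ and fixes diagonal matrices. So $S(X)=Q(X)$ by (5).

In general, let $Y$ be the upper triangle of $X$ and let $\tilde X=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$. Splitting $X=Y+Y^T$ gives
$$S(X)\le2\max\sum_{i,j}Y_{ij}\langle\varphi_i,\psi_j\rangle=Q(\tilde X).$$
The matrix $\tilde X$ is a noise matrix, and the variances in its two rows for agent $i$ add up to $z_i^2$. Thus $\sigma_{\tilde X}\le\sqrt2\,\sigma_X$, and the first bound applies. $\square$

The next lemma uses the rank reduction and Lindeberg replacement of Montanari and Sen (2016). To allow heterogeneity, the replacement is done separately at each scale of degree.

**Lemma 2:** Let $X$ be a noise matrix with $|X_{ij}|\le2$, and let $X'$ be a Gaussian noise matrix with the same variances. For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that
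$$|E\,S(M+X)-E\,S(M+X')|\le\varepsilon\big(S(M)+4\sigma_X\big)+C_\varepsilon N.\qquad\square$$

**Proof of Lemma 2:** The first step makes the program finite. Let $r=\lceil32/\varepsilon^2\rceil$, and let $\mathcal N$ be a finite $\varepsilon/4$-net of the unit sphere of $\mathbb R^r$. Let $S_{\mathcal N}\le S$ be the program with all vectors in $\mathcal N$.

Take unit vectors attaining $S(B)$ and multiply them by a common matrix with $r$ rows and independent $N(0,1/r)$ entries. This preserves inner products in expectation. Rounding each image to the nearest point of $\mathcal N$ moves it by at most $\sqrt{2/r}+\varepsilon/4\le\varepsilon/2$ in $\|\cdot\|$. Two applications of (4) give $S_{\mathcal N}(B)\ge(1-\varepsilon)S(B)$. By Lemma 1, replacing $S$ with $S_{\mathcal N}$ lowers each of the two expectations by at most $\varepsilon(S(M)+3\sigma_X)$.

The second step replaces the entries. Assign a pair to level $0$ if $\min(z_i^2,z_j^2)<1$, and to level $k\ge1$ if this minimum lies in $[2^{k-1},2^k)$. Let $I_0$ contain all agents, and let $I_k=\{i:z_i^2\ge2^{k-1}\}$ for $k\ge1$. Pairs of level $k$ lie within $I_k$, and their total variance is at most $2^k|I_k|$.

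Condition on the entries at all other levels, and maximize out the vectors of agents outside $I_k$. Then $S_{\mathcal N}$ is a maximum of $|\mathcal N|^{2|I_k|}$ affine functions of the level-$k$ entries, with coefficients bounded by $2$. Replace this maximum by $t^{-1}\ln\sum\exp(t\,\cdot)$. The error is at most $2|I_k|\ln|\mathcal N|/t$, and the third derivative of the new function in any one entry is $O(t^2)$.

Now exchange the level-$k$ entries one at a time. The first two moments match and the third absolute moments are $O(v_{ij})$, so Taylor's theorem bounds the total change in expectation by $O(t^22^k|I_k|)$. With $t=2^{-k/3}$, level $k$ costs at most $C'_\varepsilon2^{k/3}|I_k|$. The sum over levels is at most
$$C''_\varepsilon\sum_i(1+z_i^{2/3})\le\varepsilon\sigma_X+C_\varepsilon N.\qquad\square$$

In Lemmas 3–5, $X$ is a Gaussian noise matrix with $v_{ij}>0$ for $i\ne j$. Define
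$$P_{ij}=\frac{v_{ij}}{z_i^2},\qquad\eta=\max_{i,j}P_{ij},\qquad y_i=\sum_j\frac{v_{ij}}{z_j},\qquad w_i=z_i+y_i,\qquad h_{ij}=\frac1{z_i}+\frac1{z_j}.$$
Then $P$ is a stochastic matrix, $\sum_jv_{ij}h_{ij}=w_i$, and $\sum_iw_i=2\sigma_X$. Let $W^0=\operatorname{diag}(w)$. This choice is suggested by Lehner's (1999) formula for free operators. The next construction is a Gaussian counterpart of the local solutions used on sparse graphs by Fan and Montanari (2017).

**Lemma 3:** Fix an integer $L\ge1$. Put $c_\ell=1-\ell/L$ and $\gamma=\sum_{\ell=0}^Lc_\ell^2\ge L/3$. Let $O(x)$ denote a quantity whose norm $\|\cdot\|$ is at most $x$ times a constant depending only on $L$. There is an $N\times N$ matrix $V$ of polynomials in $X$ with the following properties.

(a) $V(\Sigma X\Sigma)=\Sigma V(X)\Sigma$ for every diagonal sign matrix $\Sigma$.

(b) $V_{ii}=1+O(\sqrt\eta)$ and $|V_i|^2=\gamma+O(\sqrt\eta)$.

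(c) $\|((W^0-X)V)_i\|\le(\sqrt2+O(\sqrt\eta))\,w_i$.

Moreover, let $\xi$ be a nonrandom field with $|\xi_i|\le1$, and let $f=V\xi$.

(d) $(f,(W^0-X)f)\le\sum_iz_i|\xi_i|^2+(1/L+O(\sqrt\eta))\,\sigma_X$.

(e) For $t>0$, let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,t]$ and to $0$ on $[t+1,\infty)$, with $|\chi'|\le2$. Put $\bar f_i=\chi(|f_i|^2)f_i$ and $\pi=\max_i\Pr(|f_i|^2>t)$. Then $f_i-\bar f_i=O(\pi^{1/4})$ and $((W^0-X)(f-\bar f))_i=O(\pi^{1/4}w_i)$. $\square$

**Proof of Lemma 3:** For $i\neq j$, let $\partial_{ij}$ be the derivative in the variable $X_{ij}=X_{ji}$, and let $\delta_{ij}g=X_{ij}g-v_{ij}\partial_{ij}g$. Set $\delta_{ii}=0$. I use four standard facts about vector-valued functions of Gaussian variables (Nualart 2006, Chapter 1; Janson 1997, Chapter 5).

- The operator $\delta_{ij}$ maps the span of the Hermite polynomials of total degree $\ell$ into that of degree $\ell+1$. These spans are mutually orthogonal.
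- A polynomial $g$ of degree at most $p$ satisfies $\sum_{i<j}v_{ij}\|\partial_{ij}g\|^2\le p\|g\|^2$.
- The same polynomial satisfies $(E|g|^k)^{1/k}\le(k-1)^{p/2}\|g\|$ for $k\ge2$ (hypercontractivity).
- If the $g_j$ are smooth, and they and their derivatives grow at most polynomially, then
$$\Big\|\sum_j\delta_{ij}g_j\Big\|^2=\sum_jv_{ij}\|g_j\|^2+\sum_{j,l}v_{ij}v_{il}\,E\langle\partial_{il}g_j,\partial_{ij}g_l\rangle.\tag{7}$$

*Step 1: a three-term recurrence.* Define $(\mathcal Ag)_i=z_i^{-1}\sum_j\delta_{ij}g_j$. The last sum in (7) is at most $\sum_{j,l}v_{ij}v_{il}\|\partial_{il}g_j\|^2$. So for polynomial fields of degree at most $p$,
$$\|(\mathcal Ag)_i\|^2\le(p+1)\sum_jP_{ij}\|g_j\|^2.\tag{8}$$
Let $\xi^\ell=\mathcal A^\ell\xi$ for $0\le\ell\le L+1$, and let $\xi^{-1}=0$. By (8), $\xi_i^\ell=O(1)$.

Define $(\mathcal J_{ab}g)_i=\mathbf 1\{i=a\}g_b/z_a$. Differentiation gives $\partial_{ab}\mathcal A=\mathcal A\partial_{ab}+\mathcal J_{ab}+\mathcal J_{ba}$. Iterating this identity, and iterating (8), gives
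$$\partial_{ab}\xi^\ell=\sum_{k=0}^{\ell-1}\mathcal A^k(\mathcal J_{ab}+\mathcal J_{ba})\xi^{\ell-1-k},\qquad(\mathcal A^k\mathcal J_{ab}\xi^{\ell-1-k})_j=O\Big(\frac{\sqrt{(P^k)_{ja}}}{z_a}\Big).\tag{9}$$
For $k\ge1$, every entry of $P^k$ is at most $\eta$. Consequently
$$\partial_{ab}\xi_j^\ell=O(h_{ab}),\qquad\partial_{ij}\xi_j^\ell=\xi_i^{\ell-1}/z_j+O(\sqrt\eta\,h_{ij}).\tag{10}$$
Since $(Xg)_i=z_i(\mathcal Ag)_i+\sum_jv_{ij}\partial_{ij}g_j$, it follows that
$$(X\xi^\ell)_i=z_i\xi_i^{\ell+1}+y_i\xi_i^{\ell-1}+O(\sqrt\eta\,w_i).\tag{11}$$

*Step 2: approximate orthonormality.* Let $U^\ell=\mathcal A^\ell I$, where $I$ is the identity matrix, so that $\xi^\ell=U^\ell\xi$. I claim that
$$K_{ij}^{\ell,p}:=\langle U_i^\ell,U_j^p\rangle=\mathbf 1\{i=j,\ \ell=p\}+O(\sqrt\eta)\qquad(0\le\ell,p\le L).\tag{12}$$
The proof is by induction on $\ell$. For $\ell=0$, the left side is $U_{ji}^p$. This equals $\mathbf 1\{i=j\}$ when $p=0$, and it is $O(\sqrt{(P^p)_{ji}})=O(\sqrt\eta)$ otherwise, by (8).

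For the inductive step, the product rule gives
$$K_{ij}^{\ell+1,p}=z_i^{-1}\sum_a\delta_{ia}K_{aj}^{\ell,p}+z_i^{-1}\sum_av_{ia}\langle U_a^\ell,\partial_{ia}U_j^p\rangle.$$
By (8) and the inductive hypothesis, the squared norm of the first term is $O(P_{ij}+\eta)=O(\eta)$. In the second term, expand the derivative by (9). Products are bounded by Hölder's inequality and hypercontractivity. There are three kinds of contribution, all absent if $p=0$.

- The term with $\mathcal J_{ia}$ and $k=0$ equals $\mathbf 1\{i=j\}\sum_aP_{ia}K_{aa}^{\ell,p-1}=\mathbf 1\{i=j,\ \ell+1=p\}+O(\sqrt\eta)$.
- Each term with $\mathcal J_{ia}$ and $k\ge1$ is $O(\sum_aP_{ia}\sqrt\eta)=O(\sqrt\eta)$.
- Each term with $\mathcal J_{ai}$ is of order $\sum_a\frac{v_{ia}}{z_iz_a}\sqrt{(P^k)_{ja}}$. By Cauchy–Schwarz this is at most $(\sum_aP_{ia}P_{ai})^{1/2}\le\sqrt\eta$.

This proves (12).

*Step 3: parts (a)–(d).* Set $V=\sum_{\ell=0}^Lc_\ell U^\ell$. The change of variables $X\mapsto\Sigma X\Sigma$ multiplies $\delta_{ij}$ by $\Sigma_{ii}\Sigma_{jj}$. By induction, (a) holds for each $U^\ell$, and so for $V$. Part (b) follows from (12). Summing (11) gives
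$$((W^0-X)f)_i=z_i\Big(\xi_i-\frac1L\sum_{\ell=1}^L\xi_i^\ell\Big)+\frac{y_i}L\sum_{\ell=0}^{L-1}\xi_i^\ell+O(\sqrt\eta\,w_i).\tag{13}$$
Taking $\xi=I$ and using (12) gives (c).

For (d), put $e_\ell=\sum_iz_i\|\xi_i^\ell\|^2$. The matrices $X$ and $\Sigma X\Sigma$ have the same law, so $E[U_{ia}^\ell U_{ib}^\ell]=0$ for $a\neq b$. Hence $\|\xi_i^\ell\|\le\|U_i^\ell\|$ and $e_\ell\le(1+O(\sqrt\eta))\sigma_X$.

Apply (11) to both sides of $(\xi^{\ell+1},X\xi^\ell)=(X\xi^{\ell+1},\xi^\ell)$. Since different degrees are orthogonal,
$$\sum_iy_i\|\xi_i^\ell\|^2=e_{\ell+1}+O(\sqrt\eta\,\sigma_X).$$
Taking the inner product of (13) with $f$ now gives
$$(f,(W^0-X)f)=e_0+\frac1L\sum_{\ell=1}^L(c_{\ell-1}-c_\ell)\,e_\ell+O(\sqrt\eta\,\sigma_X).$$
This proves (d), because $c_{\ell-1}-c_\ell=1/L$.

*Step 4: part (e).* Let $g=f-\bar f$. The vector $g_j$ and its derivatives vanish unless $|f_j|^2>t$. Also $|g_j|\le|f_j|$ and $|\partial_{ab}g_j|\le(1+4|f_j|^2)|\partial_{ab}f_j|$. By (10), hypercontractivity, and Hölder's inequality,
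$$g_j=O(\pi^{1/4}),\qquad\partial_{ab}g_j=O(\pi^{1/4}h_{ab}).$$
Write $(Xg)_i=\sum_j\delta_{ij}g_j+\sum_jv_{ij}\partial_{ij}g_j$. By (7) and $\sum_jv_{ij}h_{ij}=w_i\ge z_i$, both sums are $O(\pi^{1/4}w_i)$. The same is true of $w_ig_i$. $\square$

Lemmas 4 and 5 concern a sequence of pairs $(X,M)$ with
$$\eta\to0,\qquad M_{ij}^2\le v_{ij},\qquad\mu=o(\sigma_X),\qquad S(M)=O(\sigma_X).\tag{14}$$

**Lemma 4:** Under (14), let $W\succeq M+X$ be a random diagonal matrix. Then $\liminf E\operatorname{tr}W/\sigma_X\ge2$. If $E\operatorname{tr}W/\sigma_X\to2$, then $E\sum_i|W_{ii}-w_i|=o(\sigma_X)$. $\square$

**Proof of Lemma 4:** Apply Lemma 3 with $\xi=I$ and $t=\gamma+1$. By (b) and Chebyshev's inequality, $\pi=O(\eta)$. Put $u=\bar f/\sqrt{\gamma+2}$, and let $L\to\infty$ sufficiently slowly along the sequence. Parts (b), (c), and (e) give, uniformly in $i$,
$$|u_i|\le1,\qquad E(1-|u_i|^2)=o(1),\qquad\|((W^0-X)u)_i\|=o(w_i).$$
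By (a), $E\langle u_i,u_j\rangle=0$ for $i\ne j$, so $\|(Mu)_i\|\le|M_i|$. Write $B=M+X$ and $r_i=\langle u_i,(Bu)_i\rangle$. These bounds imply
$$E\sum_i|r_i-w_i|\le\mu+o(\sigma_X)=o(\sigma_X).\tag{15}$$

For each realization, the form $\mathcal B(g,g')=\sum_{i,j}(W-B)_{ij}\langle g_i,g_j'\rangle$ is positive semidefinite. Therefore
$$\Lambda:=\operatorname{tr}W-\sum_ir_i=\mathcal B(u,u)+\sum_iW_{ii}(1-|u_i|^2)$$
is a sum of two nonnegative terms. By (15), $E\Lambda=E\operatorname{tr}W-2\sigma_X+o(\sigma_X)$. This proves the first claim.

For the second claim, let $u_i'=\operatorname{sign}(W_{ii}|u_i|^2-r_i)\,u_i$. Cauchy–Schwarz for $\mathcal B$ gives
$$\sum_i\big|W_{ii}|u_i|^2-r_i\big|=\mathcal B(u',u)\le\sqrt{(\operatorname{tr}W+S(B))\,\Lambda}.$$
Hence
$$E\sum_i|W_{ii}-r_i|\le E\Lambda+\sqrt{E[\operatorname{tr}W+S(B)]\;E\Lambda}.$$
Here $E\Lambda=o(\sigma_X)$, and $E\,S(B)=O(\sigma_X)$ by Lemma 1. Combine this with (15). $\square$

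**Lemma 5:** Under (14), $E\,S(M+X)/\sigma_X\to2$ if and only if $\mathcal E_X/\sigma_X\to0$. $\square$

**Proof of Lemma 5:** *Only if.* Let $W\succeq\pm(M+X)$ attain $S(M+X)$ in (5). By Lemma 4, $E\sum_i|W_{ii}-w_i|=o(\sigma_X)$. Fix $L$ and $t$, and take $\xi,f,\bar f$ as in Lemma 3. All estimates below are uniform in $\xi$.

Since $W\succeq M+X$ and $|\bar f_i|^2\le t+1$,
$$(\bar f,(W^0-X-M)\bar f)\ge-o(\sigma_X).$$
Replacing $\bar f$ by $f$ changes the left side by $(f+\bar f,(W^0-X-M)(f-\bar f))$. Markov's inequality gives $\pi=O(1/t)$. By Lemma 3(e) and (4), the change is therefore at most $C_Lt^{-1/4}\sigma_X$ in absolute value, with $C_L$ independent of $t$. Lemma 3(d) now gives
$$(f,Mf)\le\sum_iz_i|\xi_i|^2+\big(1/L+C_Lt^{-1/4}+o(1)\big)\sigma_X.$$

For $i\ne j$, Lemma 3(a) shows that $E[V_{ia}V_{jb}]=0$ unless $\{a,b\}=\{i,j\}$. Thus
$$(f,Mf)=\sum_{i,j}M_{ij}E\langle V_{ii}\xi_i,V_{jj}\xi_j\rangle+\sum_{i,j}M_{ij}\langle\xi_i,\xi_j\rangle E[V_{ij}V_{ji}].$$
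By Lemma 3(b) and (4), the first sum is $(\xi,M\xi)+O(\sqrt\eta\,S(M))$. Since $\|V_{ji}\|=O(1)$ and $\sum_j\|V_{ij}\|^2=O(1)$, Cauchy–Schwarz in each row shows that the second sum is $O(\mu)$. Therefore
$$(\xi,M\xi)-\sum_iz_i|\xi_i|^2\le\big(1/L+C_Lt^{-1/4}+o(1)\big)\sigma_X.\tag{16}$$
The same argument applied to $(-X,-M)$ gives (16) for $-M$.

Let $\varphi,\psi$ attain $\mathcal E_X$. Use (16) for $M$ with $\xi=(\varphi+\psi)/2$, and for $-M$ with $\xi=(\varphi-\psi)/2$. The two left sides add up to $\mathcal E_X$. So $\limsup\mathcal E_X/\sigma_X\le2/L+2C_Lt^{-1/4}$. Let $t\to\infty$ and then $L\to\infty$.

*If.* Fix $\theta\in(0,1)$. For $c\ge\theta$, write $\Psi(B,c)$ for the potential with $\Omega=c\operatorname{diag}(z_i^2)$, and let $\Gamma=G\Omega G$. By (6),
$$|\Gamma_{ij}|\le1,\qquad\sum_jz_j^2G_{ij}^2\le1/\theta.\tag{17}$$
The Hessian of the objective in $W$ is twice the entrywise product of $\Gamma$ and $G$, which is positive definite. So $\Psi$ is smooth by the implicit function theorem. It is convex in $B$ because the objective is jointly convex in $(W,B)$. The envelope theorem gives $\partial_c\Psi=\sum_iz_i^2G_{ii}$ and $\partial_{ij}\Psi=2\Gamma_{ij}$.

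Holding $W$ fixed gives an upper bound on $\Psi$ that is tight at the current point. Its second derivative therefore dominates that of $\Psi$. Expanding the inverse to second order and using (6),
$$0\le\tfrac12\partial_{ij}^2\Psi\le G_{ii}+G_{jj}+2\Gamma_{ij}G_{ij}.$$
For a given model, all these derivatives are bounded, by (17). Gaussian integration by parts then gives, for $t\in(0,1)$,
$$\frac{d}{dt}E\,\Psi(M+\sqrt tX,\ 1+\theta-t)=E\Big[\frac12\sum_{i<j}v_{ij}\partial_{ij}^2\Psi-\sum_iz_i^2G_{ii}\Big]\le E\sum_{i,j}v_{ij}|G_{ij}|.$$
Since $\sum_jv_{ij}^2/z_j^2\le\eta z_i^2$, Cauchy–Schwarz and (17) bound the right side by $\sigma_X\sqrt{\eta/\theta}$. Hence
$$E\,Q(M+X)\le\Psi(M,1+\theta)+\sigma_X\sqrt{\eta/\theta}.$$

To bound $\Psi(M,1+\theta)$, let $H$ attain $\mathcal E_X$ in (5) and take $W=(1+\theta)(\operatorname{diag}(z)+H)$. The hollow matrix $\tilde M=W^{-1/2}MW^{-1/2}$ has spectral norm at most $1/(1+\theta)$. Thus $(I-\tilde M)^{-1}\preceq I+\tilde M+\frac{1+\theta}{\theta}\tilde M^2$. Using $W_{ii}\ge(1+\theta)z_i$ and $|M_j|\le z_j$,
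$$(1+\theta)\sum_iz_i^2\big[(W-M)^{-1}\big]_{ii}\le\sigma_X+\frac1\theta\sum_{i,j}\frac{M_{ij}^2}{z_j}\le\sigma_X+\frac\mu\theta.$$
Altogether,
$$E\,Q(M+X)\le(2+\theta)\sigma_X+(1+\theta)\mathcal E_X+\mu/\theta+\sigma_X\sqrt{\eta/\theta}.$$
The same bound holds for $-(M+X)$. Since $\theta$ is arbitrary, $E\,Q(\pm(M+X))\le(2+o(1))\sigma_X$.

Let $W^\pm$ attain these two programs in (5). Lemma 4 gives $E\sum_i|W_{ii}^\pm-w_i|=o(\sigma_X)$. The entrywise maximum of $W^+$ and $W^-$ is feasible for $S(M+X)$ and has expected trace $(2+o(1))\sigma_X$. The matching lower bound is the first claim of Lemma 4. $\square$

**Proof of Theorem 1:** Put $K=\sigma/N\to\infty$. Note that $N\to\infty$, because $\sigma\le N^{3/2}$. Let $X$ be a Gaussian noise matrix with $v_{ij}=\nu_{ij}+K/(N-1)$ for $i\neq j$. Then $\eta\le1/K+1/(N-1)\to0$ and $M_{ij}^2\le v_{ij}$. Also $0\le z_i-\sqrt{d_i}\le\sqrt K$, so $\sigma_X$ and $\mathcal E_X$ differ from $\sigma$ and $\mathcal E$ by at most $N\sqrt K=o(\sigma)$.

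For (a), $\Delta^1$ is a noise matrix with variances $\nu_{ij}$. By Lemma 2, replacing it with a Gaussian matrix changes the expected norm by $o(\sigma)$. By Lemma 1, adding independent Gaussian noise to reach the variances $v_{ij}$ changes it by at most $2\sqrt2N\sqrt K$. So $E\,S(\Delta^1)=E\,S(X)+o(\sigma)$. Apply Lemma 5 with $M=0$.

For (b), Jensen's inequality gives $S(M)\le E\,S(\Delta)$, and (2) gives $S(M)\le\sigma+\mathcal E$. Each assertion therefore reduces to the case $S(M)=O(\sigma)$. The noise matrix $\Delta-M$ has variances $\nu_{ij}-M_{ij}^2$. Make the same two replacements. The second now costs at most $2\sqrt2(\mu+N\sqrt K)$, so
$$E\,S(\Delta)=E\,S(M+X)+o(\sigma).$$
Condition (14) holds, and Lemmas 4 and 5 give the result. $\square$

### A.2 Theorems 2 and 3

Write $A=S(M)$, and let $g=E\,S(\Delta)-E\,S(\Delta^1)$ be the gap between the two means. Jensen's inequality and Lemma 1 give
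$$g\ge A-E\,S(\Delta^1)\ge A-2\sqrt2\,\sigma.\tag{18}$$

**Lemma 6:** If $A\ge\delta\sigma$ and $g\ge\delta A$ for some $\delta>0$, then the power is at least (3), with $c$ depending only on $\delta$. $\square$

**Proof of Lemma 6:** Constants below depend only on $\delta$. Assume $A\ge1$, since otherwise (3) is negative for $c\le1$.

The first step bounds $E\,m=\sum_{i<j}\nu_{ij}$. At most $\sigma^{2/3}$ agents have $d_i>\sigma^{2/3}$, so pairs of such agents contribute at most $\sigma^{4/3}$. The other pairs contribute at most $\sum_{i:\,d_i\le\sigma^{2/3}}d_i\le\sigma^{4/3}$. Thus $E\,m\le2\sigma^{4/3}\le C_1A^{4/3}$.

The second step bounds $Z^0$ from below. Freedman's (1975) inequality states that a martingale with increments bounded by $b$ and total conditional variance at most $v$ rises by $x$ with probability at most $\exp(-x^2/(2v+2bx))$. Reveal the entries of $\Delta$ one pair at a time. The function $S$ is $2$-Lipschitz in each entry. So its Doob martingale has increments bounded by $4$, and the increment for the pair $ij$ has conditional variance at most $4\nu_{ij}$. The same holds for $\Delta^*$, which has the law of $\Delta^1$.

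Apply the inequality to $-S(\Delta)$ and $S(\Delta^*)$ with $x=\delta A/4$, and to $m$ with $x=C_1A^{4/3}$. With probability at least $1-3\exp(-c_1A^{2/3})$,
$$S(\Delta)-S(\Delta^*)\ge\delta A/2\qquad\text{and}\qquad m\le2C_1A^{4/3}.$$
On this event $m>0$ and $Z^0\ge c_2A^{1/3}$.

The third step bounds $Z^r$ from above for $r\ge1$. Condition on the data. For any $s'$, the difference $S(\Delta^r(s'))-S(\Delta^*(s'))$ has mean zero. It is a function of $2m(s')$ independent signs, each of which can change it by at most $4$. The bounded differences inequality (Boucheron et al. 2013, Theorem 6.2) bounds its upper tail at $x$ by $\exp(-x^2/(16m(s')))$. A union bound over the distinct matrices $\Delta(s')$ gives $\Pr(Z^r\ge x)\le Je^{-x^2/16}$ for $x>0$.

Together, these steps give $\Pr(Z^r\ge Z^0)\le4J\exp(-cA^{2/3})$. The test fails to reject only if more than $\alpha(R+1)-1\ge\alpha R/2$ of these $R$ events occur. Markov's inequality gives (3). $\square$

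Both remaining proofs use *trimming*: remove the agents with $d_i<1$, and mark the quantities for the remaining subcommunity with primes. The removed entries of $\Delta$ have expected absolute sum at most $2n$. Hence $E\,S(\Delta)$ and $E\,S(\Delta^1)$ each change by at most $2n$, and
$$N'\le n,\qquad\sigma'\le\sigma,\qquad\mu'\le\mu,\qquad\mathcal E'\ge\mathcal E-2n.$$

**Proof of Theorem 2:** The hypothesis gives $A\ge\mathcal E\ge\varepsilon\sigma$. By Lemma 6, it suffices to find an integer $k$, depending only on $\varepsilon$, such that $\mathcal E\ge\varepsilon\sigma+k(n+\mu)$ implies $g\ge A/k$.

Suppose there is a counterexample for every $k$. Each has $\sigma>0$. By (18), $A\le3\sigma$ for large $k$. Hence $n+\mu=o(\sigma)$ and $g\le o(\sigma)$.

After trimming, $g'\le o(\sigma)$ and $A'\ge\mathcal E'\ge(\varepsilon-o(1))\sigma$. Applying (18) to the trimmed model shows that $\sigma'\ge\varepsilon\sigma/3$ eventually. Thus $N'+\mu'=o(\sigma')$ and $g'\le o(\sigma')$.

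Theorem 1(a) and the lower bound in Theorem 1(b) now give $E\,S(\Delta')/\sigma'\to2$. The equivalence in Theorem 1(b) gives $\mathcal E'/\sigma'\to0$. This contradicts $\mathcal E'\ge(\varepsilon-o(1))\sigma$. $\square$

**Proof of Theorem 3:** Under (b) or (c), Lemma 1 and the first inequality in (18) give $g\ge\varepsilon A/4$. So Lemma 6 applies.

For (a), I claim that $E\,S(\Delta^1)\le(2+\varepsilon/2)\sigma+kn$ for some integer $k$ depending only on $\varepsilon$. Otherwise there is a counterexample for every $k$, and Lemma 1 forces $n=o(\sigma)$. After trimming,
$$2\sqrt2\,\sigma'\ge E\,S\big((\Delta^1)'\big)\ge(2+\varepsilon/2-o(1))\,\sigma.$$
So $N'=o(\sigma')$. Since $\sigma'\le\sigma$, this contradicts Theorem 1(a).

Take $C=2k$. Condition (a) then gives $E\,S(\Delta^1)\le\frac{2+\varepsilon/2}{2+\varepsilon}A$. Hence $g\ge\varepsilon A/6$, and Lemma 6 applies. $\square$

### A.3 Theorem 4

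Part (a) is a second moment argument of the kind used for planted partitions by Mossel et al. (2015). Part (b) treats a realized pair of networks as a degenerate model, an idea used by Ghoshdastidar et al. (2020). All networks below are unweighted, so only $s=0$ needs to be considered.

**Proof of Theorem 4:** For (a), take the null model with link probability $p_b$ within group $b$ and no links across groups. Put $\beta_b=\lambda\sqrt{p_b(1-p_b)/(2N_b)}=o(p_b)$. For $x\in\{-1,1\}^N$, let the two networks have link probabilities $p_b+\beta_bx_ix_j$ and $p_b-\beta_bx_ix_j$ within group $b$. For every $x$,
$$T(M)=\sum_b2\beta_bN_b(N_b-1),\qquad\sigma=\sum_bN_b\sqrt{(N_b-1)\big(2p_b(1-p_b)+2\beta_b^2\big)}.$$
The three stated limits follow.

Let $\mathcal L$ be the likelihood ratio of the uniform mixture over $x$ with respect to the null. With $\epsilon_i$ independent uniform signs,
$$E_0\mathcal L^2=\prod_bE\prod_{i<j\le N_b}\Big(1+\frac{\lambda^2\epsilon_i\epsilon_j}{2N_b}\Big)^2\le\prod_bE\exp\Big(\frac{\lambda^2}{2N_b}\Big(\sum_{i\le N_b}\epsilon_i\Big)^2\Big).$$
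For a standard normal $\zeta$, each factor on the right equals
$$E\cosh\big(\lambda\zeta/\sqrt{N_b}\big)^{N_b}\le Ee^{\lambda^2\zeta^2/2}=(1-\lambda^2)^{-1/2}.$$
By Cauchy–Schwarz, the power averaged over $x$ is at most $(\alpha E_0\mathcal L^2)^{1/2}$. So some $x$ satisfies the claimed bound.

For (b), call $k=o(N)$ agents hubs and the others leaves. Under the null, link each hub to each leaf with probability $1/2$ in both networks, and allow no other links. The event $m\ge kN/3$ has probability tending to one. So it contains an outcome at which the test rejects with probability at most $\alpha+o(1)$. Let the alternative put all its mass on that outcome. Then $M=\Delta$ and $\nu_{ij}=|M_{ij}|$.

The leaves contribute $\sigma_0\ge m/\sqrt k\ge N\sqrt k/3$ to $\sigma$. The hubs contribute at most $k\sqrt N=o(\sigma_0)$. Assign the hubs the standard basis vectors of $\mathbb R^k$, and assign each non-isolated leaf its normalized row of $M$. This gives $S(M)\ge2\sigma_0=(2-o(1))\sigma$.

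With $k=1$, one has $T(M)=2m=2\sigma_0$, which proves the first claim. Taking $k=\lfloor\sqrt N\rfloor$ proves the second. $\square$
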